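# Existence of convergent first-order upper bounds in global minimization with nonlinear equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study global minimization over a box with $n$ variables, $m\le n$ equality constraints and finitely many inequality constraints. All functions are continuously differentiable, and no feasible point lies on the boundary of the box. Valid upper bounds computed from approximate function values and gradients can be guaranteed to converge to the minimal value only if this value is continuous under $C^1$ perturbations of the data. We call such problems well-posed and characterize them, in all dimensions, by the nonexistence of certain continuous fields of approximate Fritz John multipliers. We then prove that a single algorithm with convergent valid upper bounds for all well-posed problems exists if and only if $m\le2$ or $m=n$. In these cases we construct one, without a claim of efficiency. In all other cases, beginning with three equations in four variables, such an algorithm would solve Hilbert's tenth problem.

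**Keywords** Branch-and-bound · Convergent upper bounds · Feasibility verification · Constraint qualification · Undecidability

**Mathematics Subject Classification** 90C26 · 90C31 · 65G20

## 1 Introduction

This article determines when valid upper bounds can be made to converge to the globally minimal value $v^*$ of a nonconvex problem

$$P:\quad \min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0,\quad x\in B. \tag{1}$$

Here $B\subseteq\mathbb R^n$ is a box with rational vertices and nonempty interior. The functions $f:B\to\mathbb R$, $h:B\to\mathbb R^m$ and $g:B\to\mathbb R^l$ are continuously differentiable, with $1\le m\le n$ and $l\ge0$. For infeasible problems we put $v^*=+\infty$. No constraint qualification is imposed. The only standing assumption is the following one, which persists under small perturbations.

**Assumption 1.1** No feasible point of $P$ lies on the boundary of $B$.

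Bounds that may be active can be listed among the inequalities, with $B$ slightly enlarged.

A spatial branch-and-bound algorithm stops when its lower and upper bounds for $v^*$ are close. Convergent lower bounds are classical [13]. An upper bound, however, asserts that a feasible point exists, and nearly feasible points do not justify this assertion [15]. Interval methods can often verify it near an approximate solution [4,14]. A convergent procedure for inequality constraints is given in [15]. For equality constraints, Füllner, Kirst and Stein [9] obtain convergence from Miranda's theorem, provided that the Linear Independence Constraint Qualification (LICQ) holds at the globally minimal points. Their approach is extended to inequalities in [8].

Two questions remain. Which regularity do convergent upper bounds actually require? And does some method work for every problem with this regularity?

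We answer both for procedures that use arbitrarily accurate approximations of function values and gradients. Such a procedure cannot go below the *stable value* $\bar v$, the upper limit of the minimal value under $C^1$ perturbations. Convergence therefore requires $\bar v=v^*$, and we then call $P$ *well-posed*. Our first result, Theorem 3.4, describes $\bar v$ exactly. LICQ forbids degenerate Fritz John multipliers. The exact condition only forbids selecting them continuously and in agreement with the surrounding values of $h$. Our second result, Theorem 5.5, states that a valid procedure converging on all well-posed problems exists if and only if $m\le2$ or $m=n$.

In stability theory, the Mangasarian–Fromovitz condition at a minimal point is sufficient for continuity of $v^*$ [10]. Imposed at all feasible points, it characterizes topological stability of a compact feasible set [11]. It is not necessary for continuity of $v^*$.

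The closest earlier results concern uniformly small perturbations, which correspond to procedures without gradients. In that setting the topological degree is a complete test for square systems [7]. Franek and Krčál [5] characterize robust zeros by the nonextendability of a map into a sphere. For piecewise linear maps they decide robustness if $m\le2$, if $m$ is even, or if the domain has dimension at most $2m-3$. They prove undecidability for odd $m\ge3$ on complexes of dimension $2m-2$. An application to optimization appears in [6].

Gradients change this picture in two ways. They verify zeros that the degree cannot detect (Example 3.5), and they bring undecidability to even $m\ge4$ and to $n=m+1$. The removal of isolated zeros with control of derivatives is studied in [18]; see [3] for further references. In our setting the zero set is arbitrary and the rank of the Jacobian may vary along it. The idea of encoding Diophantine equations by Whitehead products is due to Čadek et al. [2].

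Section 2 fixes the model of computation, and Sect. 3 characterizes the stable value. The algorithm is developed in Sect. 4. Section 5 treats the remaining dimensions, and Sect. 6 contains final remarks.

We write $|\cdot|$ for the Euclidean and the spectral norm, and we put $\|F\|_0=\max_B|F|$ and $\|F\|_1=\max\{\|F\|_0,\|DF\|_0\}$. The closed $\rho$-neighborhood of a set $K$ is $K_\rho$, and $\mathbb B(a,\rho)$ is a closed ball. The singular values of an $(m,n)$-matrix are $\sigma_1\ge\dots\ge\sigma_m$, with $\sigma_0:=+\infty$. Smooth means $C^\infty$. Homotopies and extensions of zero-free maps are understood to be zero-free. For a polyhedron and a subpolyhedron, extendability depends only on the homotopy class.

## 2 Limits of upper bounding procedures

We first specify what a procedure may know about $P$. Then we identify the best bound compatible with this knowledge.

### 2.1 Procedures based on first-order information

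The distance between two problems with the same $B$, $m$ and $l$ is the $\|\cdot\|_1$-distance of their data. A *description* of $P$ is a sequence $(f^k,g^k,h^k)_{k\ge1}$ of polynomial maps with rational coefficients such that

$$\|(f^k,g^k,h^k)-(f,g,h)\|_1<2^{-k}.$$

Convergent interval enclosures of the functions and their gradients yield a description: one searches through all rational polynomials and confirms the strict inequality on ever finer subdivisions of $B$. Conversely, a description yields such enclosures.

**Definition 2.1** An *upper bounding procedure* for the dimensions $(n,m)$ is a Turing machine that reads $B$ and a description and writes a nonincreasing sequence $u_k\in\mathbb Q\cup\{+\infty\}$. It is *valid* if $u_k\ge v^*$ for all $k$, all problems and all descriptions. It *converges on* $P$ if $u_k\to v^*$ for every description of $P$.

### 2.2 The stable value

We define

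$$\bar v:=\lim_{\eta\downarrow0}\ \sup\{v^*(\tilde P)\mid \tilde P\text{ has distance less than }\eta\text{ from }P\}\ \ge v^*.$$

By compactness, $v^*$ is lower semicontinuous in the data. Hence $P$ is well-posed, that is, $\bar v=v^*$, exactly if the minimal value is continuous at $P$.

**Proposition 2.2** *Every valid procedure satisfies $u_k\ge\bar v$. In particular, it can converge only on well-posed problems.*

*Proof* Only finitely many polynomials are read before $u_k$ is written. They also begin a description of every sufficiently close problem $\tilde P$. Validity gives $u_k\ge v^*(\tilde P)$ for all these problems. □

The next lemma separates the equations from the other data. We call $h$ *stable on* a compact set $K$ if every $F\in C^1(B,\mathbb R^m)$ sufficiently close to $h$ in $\|\cdot\|_1$ has a zero in $K$. Let

$$U_t:=\{x\in\operatorname{int}B\mid f(x)<t,\ g(x)<0\}.$$

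**Lemma 2.3** *We have $\bar v=\inf\{t\mid h\text{ is stable on some compact subset of }U_t\}$.*

*Proof* If $h$ is stable on a compact set $K\subseteq U_t$, all nearby problems have a feasible point in $K$ with objective value below $t$. Thus $\bar v\le t$.

Conversely, let $\bar v<t'<t$. Consider the data $(f,g+\eta(1,\dots,1),F)$ with a small fixed $\eta>0$. Their minimal value is below $t'$ for all $F$ close to $h$. By Assumption 1.1, there is some $\gamma>0$ such that these $F$ have no zero with $g\le0$ within distance $\gamma$ of $\partial B$. So $h$ is stable on the set of $x\in B$ with $f(x)\le t'$, all $g_i(x)\le-\eta$ and $\operatorname{dist}(x,\partial B)\ge\gamma$. □

## 3 A theorem of the alternative

The gradients of the equality constraints are linearly dependent at $x$ exactly if $Dh(x)^\top\lambda=0$ for some unit vector $\lambda$. At a feasible point, such a vector is a Fritz John multiplier that puts no weight on $f$ or $g$. We consider continuous selections of approximate multipliers of this kind.

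**Definition 3.1** Let $p\in C^1(B,\mathbb R^m)$, let $K\subseteq B$ be compact and let $\delta,\varepsilon>0$. A *$(\delta,\varepsilon)$-multiplier field* of $p$ on $K$ is a continuous map $\lambda:K\to S^{m-1}$ with

- (M1) $\ |Dp(x)^\top\lambda(x)|\le\delta$ whenever $|p(x)|\le2\varepsilon$,
- (M2) $\ \lambda(x)^\top p(x)\ge-\frac12|p(x)|$ whenever $|p(x)|\ge\varepsilon$.

The *Selection Constraint Qualification* (SCQ) holds on $K$ if there is some $\delta>0$ such that, for arbitrarily small $\varepsilon>0$, the map $h$ has no $(\delta,\varepsilon)$-multiplier field on $K$.

If $K$ contains a zero at which $Dh$ is surjective, (M1) cannot hold for small $\delta$, so SCQ is satisfied. Condition (M2) alone is essentially the extension problem of [5]. We will show that either $h$ is stable or multiplier fields exist. The first step turns a zero-free perturbation into a field.

**Lemma 3.2** *Let $K_\rho\subseteq B$ and*

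$$\varepsilon\le\delta\rho/4,\qquad |Dp(x)-Dp(y)|\le\delta/10\quad\text{for }x\in K,\ |x-y|\le\rho. \tag{2}$$

*Suppose that $F\in C^1(B,\mathbb R^m)$ has no zero in $K_\rho$ and satisfies $\|F-p\|_0\le\varepsilon/5$ and $\|DF-Dp\|_0\le\delta/10$. Then $p$ has a $(\delta,\varepsilon)$-multiplier field on $K$.*

*Proof* For $x\in K$ put $A=Dp(x)$ and $T=A^\top\varphi(AA^\top)$, where $\varphi(s)=1/\max\{s,\delta^2\}$. The matrix $T$ depends continuously on $x$ and satisfies $|T|\le1/\delta$. The matrix $AT$ is symmetric with eigenvalues in $[0,1]$. The range of $I-AT$ is spanned by the eigenvectors of $AA^\top$ with eigenvalue below $\delta^2$.

Let $\kappa:K\to[0,1]$ be continuous, equal to $1$ where $|p|\le2\varepsilon$ and to $0$ where $|p|\ge3\varepsilon$. On $\mathbb B(0,\rho)$ the map $r_x(u)=F(x+u)-Au$ has Lipschitz constant $\delta/5$. Hence $u\mapsto-\kappa(x)Tr_x(u)$ is a contraction with constant $1/5$. It maps the ball into itself, since $\kappa(x)|F(x)|/\delta\le16\varepsilon/(5\delta)\le4\rho/5$. Its fixed point $u=u(x)$ is continuous in $x$. With $r=r_x(u)$ we obtain

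$$w:=F(x+u)=(I-\kappa(x)AT)r\ne0.$$

We put $\lambda=w/|w|$. If $|p(x)|\le2\varepsilon$, then $w$ lies in the range of $I-AT$, which gives (M1).

Now let $|p(x)|\ge\varepsilon$. From $|r-F(x)|\le\delta|u|/5\le|r|/5$ we get $|r-F(x)|\le|F(x)|/4$. Together with $|F(x)-p(x)|\le|p(x)|/5$ this gives $|r-p(x)|\le|p(x)|/2$. Since $w^\top r\ge0$, it follows that

$$w^\top p(x)\ge w^\top(p(x)-r)\ge-\tfrac12|w||p(x)|,$$

which is (M2). □

For the converse we flatten $p$ in the directions of small singular values and then add a tiny multiple of the field. In view of Sect. 4, the field is only required on a compact set $C\subseteq\{|p|\le2\varepsilon\}$. On $C\cup\{|p|\ge2\varepsilon\}$ we define the continuous map

$$G_\lambda:=\zeta\lambda+(1-\zeta)p,\qquad \zeta:=\min\{1,\max\{0,2-|p|/\varepsilon\}\}. \tag{3}$$

**Lemma 3.3** *Let $A:B\to\mathbb R^{m\times n}$ be smooth and $\delta,\eta>0$. There is some $\varepsilon_0=\varepsilon_0(A,\delta,\eta)>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $\|Dp-A\|_0\le\delta$, and let $\lambda:C\to S^{m-1}$ be continuous with*

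$$|Dp^\top\lambda|\le\delta\ \text{ on }C,\qquad \lambda^\top p\ge-\tfrac23|p|\ \text{ on }C\cap\{|p|\ge\varepsilon\}.$$

*Then some $F\in C^1(B,\mathbb R^m)$ with $\|F-p\|_0\le\eta$ and $\|DF-Dp\|_0\le50\delta$ is zero-free on $C\cup\{|p|\ge2\varepsilon\}$ and homotopic to $G_\lambda$ there.*

*Proof* Choose a smooth $q:\mathbb R\to[0,1]$ that equals $1$ on $[0,(20\delta)^2]$ and vanishes beyond $(40\delta)^2$. Then $Q=q(AA^\top)$ is a smooth field of symmetric matrices with $0\preceq Q\preceq I$ and $|Q\,Dp|\le41\delta$.

Choose a smooth nonincreasing $\psi_0:[0,\infty)\to[0,1]$ that equals $1$ exactly on $[0,1]$, vanishes beyond some $s_0$, and satisfies $s|\psi_0'(s)|\le\delta/(\|A\|_0+\delta)$. This is possible because $\int_1^\infty ds/s$ diverges. With $\psi=\psi_0(|p|/\varepsilon)$ the product rule gives

$$\|\psi Qp\|_0\le s_0\varepsilon,\qquad \|D(\psi Qp)\|_0\le\delta+s_0\varepsilon\|DQ\|_0+41\delta.$$

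We fix $\varepsilon_0$ so that these bounds are at most $\eta/2$ and $43\delta$. Let $\hat\lambda$ be smooth on $B$ with $|\hat\lambda-\lambda|\le1/10$ on $C$, and put

$$F:=(I-\psi Q)p+\tau\hat\lambda.$$

The norm estimates hold for small $\tau>0$. It remains to show that $(1-\theta)F+\theta G_\lambda\ne0$ for $\theta\in[0,1]$. Where $|p|\ge2\varepsilon$, this vector has norm at least $2\varepsilon(1-\psi_0(2))-\tau\|\hat\lambda\|_0$, which is positive for small $\tau$.

At a point of $C$ with $|p|<2\varepsilon$, the vector equals $Mp+\beta\mu$. Here $\beta>0$, $\mu$ is a convex combination of $\lambda$ and $\hat\lambda$, and

$$M=(1-\theta)(I-\psi Q)+\theta(1-\zeta)I.$$

Let $\Pi$ be the orthogonal projection onto the eigenvectors of $AA^\top$ with eigenvalue at most $(20\delta)^2$. From $|A^\top\lambda|\le2\delta$ we get $|\lambda-\Pi\lambda|\le1/10$. Hence $|\Pi\mu-\lambda|\le1/5$ and $|\mu-\Pi\mu|\le1/5$.

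If $|p|\le\varepsilon$, then $\Pi M=0$, so $\Pi(Mp+\beta\mu)=\beta\Pi\mu\ne0$. If $|p|>\varepsilon$, then $M$ is positive definite and acts on the range of $\Pi$ by its smallest eigenvalue $d$. In that case $Mp+\beta\mu=0$ would give

$$-\frac d\beta\,p=\Pi\mu+dM^{-1}(\mu-\Pi\mu).$$

The right-hand side is within $2/5$ of $\lambda$. This implies $\lambda^\top p\le-\frac{\sqrt{21}}5|p|<-\frac23|p|$, a contradiction. □

**Theorem 3.4** *Let $K\subseteq\operatorname{int}B$ be compact.*

*(a) If SCQ holds on $K$, then $h$ is stable on $K_\rho$ for every $\rho>0$ with $K_\rho\subseteq B$.*

*(b) If $h$ is stable on $K$, then SCQ holds on $K$.*

*Consequently, under Assumption 1.1,*

$$\bar v=\inf\{t\mid \text{SCQ holds on some compact subset of }U_t\},$$

*and $P$ is well-posed if and only if every $U_t$ with $t>v^*$ has a compact subset on which SCQ holds.*

*Proof* For (a), take $\delta$ from SCQ and decrease $\rho$ until the second condition in (2) holds for $p=h$. Choose $\varepsilon\le\delta\rho/4$ for which no field exists. By Lemma 3.2, every $F$ close to $h$ has a zero in $K_\rho$.

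For (b), suppose that SCQ fails, and let $\delta>0$. Choose a smooth $A$ with $\|Dh-A\|_0\le\delta$, and a $(\delta,\varepsilon)$-multiplier field with $\varepsilon\le\varepsilon_0(A,\delta,\delta)$. Apply Lemma 3.3 with $p=h$ and $C=K\cap\{|h|\le2\varepsilon\}$. It yields a map $F$ without zeros in $K$ and with $\|F-h\|_1\le50\delta$. As $\delta$ is arbitrary, $h$ is not stable on $K$.

The remaining assertions follow from Lemma 2.3. □

The following example shows that SCQ reaches beyond both LICQ and the topological degree.

**Example 3.5** Identify $\mathbb R^2$ with $\mathbb C$ through $z=x_1+ix_2$, and let

$$f=|z|^2,\qquad h=x_2z^2,\qquad g=|z|^2-1,\qquad B=[-2,2]^2.$$

The feasible set is $[-1,1]\times\{0\}$, and $v^*=0$. The Jacobian $Dh$ is singular at every feasible point.

All zeros of $h$ can be removed by a uniformly small continuous perturbation: on a strip $|x_2|\le\tau$, interpolate linearly between continuous logarithms of $h(x_1\pm i\tau)$ and exponentiate. So any test that tolerates such perturbations, in particular the degree test, fails on every subregion.

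Nevertheless, $P$ is well-posed. Suppose that $\lambda$ is a multiplier field on the disc $|z|\le r<1$, with $\delta=r^2/4$ and $\varepsilon\le r^3/16$. On the boundary circle put $\mu=\lambda\bar z^2/r^2$. Where $|h|\le2\varepsilon$, condition (M1) and $\partial h/\partial x_2=z^2+2izx_2$ give $|\operatorname{Re}\mu|\le1/2$. Together with (M2), we obtain $\operatorname{Re}\mu\ge-1/2$ on the upper half circle and $\operatorname{Re}\mu\le1/2$ on the lower one. The argument of $\mu$ thus changes by at most $8\pi/3$ in absolute value around the circle. But $\lambda$ extends to the disc, so the change is $-4\pi$. Hence SCQ holds on each of these discs, and $\bar v=0$.

## 4 Convergent upper bounds for at most two equations and for square systems

We now turn SCQ into a finite test. Where the Jacobian is close to having corank one, a multiplier is nearly determined up to sign, and the signs can be enumerated. Where the corank is larger, we simply drop (M1). In Sect. 4.1 we show that this gives valid bounds in all dimensions. In Sects. 4.2 and 4.3 we show that nothing is lost if $m\le2$ or $m=n$.

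### 4.1 Feasibility verification by sign fields

Let $p$ be a rational polynomial map, $K\subseteq B$ a finite union of rational boxes, and $\delta,\varepsilon>0$ rational. We put

$$C=\{x\in K\mid |p(x)|\le2\varepsilon,\ \sigma_{m-1}(Dp(x))\ge10\delta\},\qquad Y=C\cup\{x\in K\mid|p(x)|\ge2\varepsilon\}.$$

A *sign field* is a continuous map $\nu:C\to S^{m-1}$ such that $\nu(x)$ is an eigenvector of $Dp(x)Dp(x)^\top$ with eigenvalue at most $\delta^2$, and $\nu^\top p\ge-\frac23|p|$ where $|p|\ge\varepsilon$. For $C=\emptyset$ the empty map counts as a sign field. Each sign field defines a zero-free map $G_\nu$ on $Y$ by (3).

The eigenvalue in question is simple, so there are at most two choices on each connected component of $C$. Their graphs are connected components of the semialgebraic set of all such unit eigenvectors over $C$. The sign fields are therefore finite in number, semialgebraic and computable [1].

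For each sign field we compute a semialgebraic triangulation of $K$ in which $Y$ is a subcomplex and the components of $G_\nu$ have constant signs on the open simplices of $Y$ [1]. The *sign test* for $(p,K,\delta,\varepsilon)$ *succeeds* if no $G_\nu$ extends to the union of $Y$ and the $m$-skeleton of $K$.

This can be decided. Interpolating the sign vectors of $G_\nu$ on the barycentric subdivision gives a homotopic simplicial map into a triangulated $(m-1)$-sphere. For $m\ge2$, this map extends over the $m$-skeleton exactly if the pullback of a generating $(m-1)$-cocycle extends to a cocycle on $K$. That is a linear system over $\mathbb Z$ [6, Proposition 4.1]. For $m=1$ one compares signs within the components of $K$.

If $m\le2$ or $m=n$, extendability over the $m$-skeleton implies extendability over $K$. In the first case $\pi_j(S^{m-1})=0$ for $j\ge m$, and in the second there are no higher simplices.

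**Lemma 4.1** *If the sign test succeeds, then $p$ has no $(\delta,\varepsilon)$-multiplier field on $K$.*

*Proof* Let $\lambda$ be such a field. On $C$, condition (M1) gives $\sigma_m(Dp)\le\delta$. It also shows that $\lambda$ is within $1/10$ of the corresponding eigenline. The normalized projection $\nu$ of $\lambda$ onto this line is continuous and satisfies $|\nu-\lambda|\le1/6$. By (M2) it is a sign field.

Every convex combination $\mu$ of $\nu$ and $\lambda$ satisfies $|\mu|\ge5/6$, and $\mu^\top p\ge-\frac23|p|$ where $|p|\ge\varepsilon$. So $\mu$ is not a negative multiple of $p$ there. Hence $G_\nu$ is homotopic on $Y$ to $\zeta\lambda+(1-\zeta)p$. This map is defined and zero-free on all of $K$, so the test fails. □

---

**Algorithm 1**

**Input:** The box $B$ and a description $(f^k,g^k,h^k)_{k\ge1}$.

**Initialization:** Set $u_0=+\infty$. Fix an enumeration of all tuples $(K,\rho,\delta,\varepsilon,t)$, where $K\subseteq B$ is a finite union of rational boxes, $\rho,\delta,\varepsilon$ are positive rationals and $t$ is rational.

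**For** $k=1,2,\dots$, set $u_k=u_{k-1}$ and $p=h^k$, and process each of the first $k$ tuples as follows.

- *Phase 1 (objective and inequalities).* Check that $K_\rho\subseteq B$, and that $f^k\le t-2^{-k}$ and all $g_i^k\le-2^{-k}$ on $K_\rho$.
- *Phase 2 (accuracy).* Check (2) and $2^{-k}\le\min\{\varepsilon/5,\delta/10\}$.
- *Phase 3 (feasibility).* If both checks are passed and the sign test succeeds, replace $u_k$ by $\min\{u_k,t\}$.

**Output:** The value $u_k$ at the end of iteration $k$.

---

The first two phases are decidable by quantifier elimination [1].

**Proposition 4.2** *Algorithm 1 is valid for all $1\le m\le n$.*

*Proof* Suppose that $t$ is accepted in Phase 3. By Lemma 4.1, $p$ has no multiplier field. Lemma 3.2 with $F=h$ then shows that $h$ has a zero in $K_\rho$. By Phase 1 this point is feasible and has objective value at most $t$. □

### 4.2 Cancellation of zeros

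We must show that zeros in the region of corank at least two can be removed at small cost in $\|\cdot\|_1$, unless there is a topological obstruction. For square systems this is done by local moves. We use Hopf's extension theorem [12, Chap. 5]: a zero-free map into $\mathbb R^d$ on the boundary of a compact connected oriented $d$-manifold, $d\ge2$, extends if and only if its degree is zero. The *index* of an isolated zero is its local degree.

**Lemma 4.3** *Let $m=n\ge2$. There is a constant $c=c(n)$ with the following property. Let $F\in C^1(B,\mathbb R^n)$ have finitely many zeros, let $W=\mathbb B(a,10\rho)\subseteq B$, and let*

$$|F(a)|\le\delta\rho,\qquad\sigma_{n-1}(DF(a))\le\delta,\qquad|DF(x)-DF(a)|\le\delta\ \text{ on }W.$$

*Then each of the following changes is realized by some $\hat F\in C^1(B,\mathbb R^n)$ that equals $F$ outside $W$ and satisfies $\|\hat F-F\|_0\le c\delta\rho$ and $\|D\hat F-DF\|_0\le c\delta$:*

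*(i) deleting any collection of zeros in $\mathbb B(a,\rho)$ whose indices sum to zero;*

*(ii) creating zeros of indices $-j$ and $j$ within distance $\rho/4$ of $a$ and $b$, respectively, where $j\in\mathbb Z\setminus\{0\}$, $|b-a|\le\rho$ and $|F(b)|\le\delta\rho$.*

*Otherwise the zeros and their indices are unchanged.*

*Proof* We begin with a Lyapunov–Schmidt reduction. At most $n-2$ singular values of $DF(a)$ exceed $\delta$. So for some $\mu\in\{\delta,100\delta,\dots,100^{n-2}\delta\}$ none of them lies in $(\mu,100\mu]$. Let $d\ge2$ be the number of singular values not exceeding $\mu$. After a translation and orthogonal changes of coordinates we have $a=0$, $x=(s,y)\in\mathbb R^d\times\mathbb R^{n-d}$, $F=(F_1,F_2)$ and

$$DF(0)=\operatorname{diag}(A_1,A_2),\qquad|A_1|\le\mu,\qquad|A_2^{-1}|\le1/(100\mu).$$

If $d=n$, the variable $y$ is omitted.

We work on the cylinder $|s|\le5\rho$, $|y|\le5\rho$, which lies in $W$. For fixed $s$, the map $y\mapsto y-A_2^{-1}F_2(s,y)$ is a contraction with constant $1/100$, and its value at $0$ has norm at most $6\rho/100$. Hence $F_2$ vanishes exactly on a $C^1$ graph $y=\xi(s)$ with $|\xi|\le\rho/10$ and $|D\xi|\le1$. Moreover, $|y-\xi(s)|\le|F_2(s,y)|/(99\mu)$. In particular, $a$ and $b$ are within $\rho/99$ of the graph.

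The map $\gamma(s)=F_1(s,\xi(s))$ satisfies $|\gamma|\le13\mu\rho$ and $|D\gamma|\le4\mu$. Its zeros correspond to those of $F$ in the cylinder. In the local coordinates $(s,F_2)$ one sees that the indices agree up to a common sign, which does not depend on $F_1$.

Choose $r\in(2\rho,3\rho)$ such that $\gamma\ne0$ on $|s|=r$. We construct a $C^1$ map $\kappa$ with the desired zeros and indices. Let $\kappa=\gamma$ for $|s|\ge r$ and on small discs around the zeros to be kept. In case (ii), choose two further small discs near the projections of $a$ and $b$, and place on each a smooth map with a single zero of the required index. The rest of the disc $|s|\le r$ is connected, and the total degree on its boundary is zero. Hopf's theorem and smoothing provide $\kappa$.

Let $\chi(s)$ equal $0$ for $|s|\le3\rho$ and $1$ for $|s|\ge4\rho$. Let $\theta(y)$ equal $1$ for $|y|\le\rho$ and $0$ for $|y|\ge2\rho$. Both are chosen smooth, with values in $[0,1]$ and gradients bounded by $2/\rho$. Put

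$$\hat\gamma=(\chi+\tau(1-\chi))\kappa,\qquad\hat F=\big(F_1+\theta(y)(\hat\gamma(s)-\gamma(s)),\,F_2\big).$$

The reduced map of $\hat F$ is $\hat\gamma$, which is a positive multiple of $\kappa$. So $\hat F$ has the desired zeros. Finally, $\hat\gamma-\gamma=(1-\chi)(\tau\kappa-\gamma)$. For small $\tau>0$ this difference is bounded by $14\mu\rho$ and its derivative by $31\mu$. The estimates follow from $\mu\le100^{n-2}\delta$. □

Many such moves may be needed. They can, however, be carried out in a bounded number of rounds.

**Lemma 4.4** *Let $m\le2$ or $m=n$. There is a constant $\Gamma=\Gamma(n)$ with the following property. Let $K$ be compact, $0<\rho\le1$ and $K_{10\rho}\subseteq B$. Let $F\in C^1(B,\mathbb R^m)$ satisfy $|DF(x)-DF(y)|\le\delta$ whenever $|x-y|\le10\rho$. Let $R$ be relatively open in $K$ with*

$$|F|\le\delta\rho,\qquad\sigma_{m-1}(DF)\le\delta\quad\text{on }R.$$

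*Suppose that a continuous zero-free map $G:K\to\mathbb R^m$ coincides with $F$ on $K\setminus R$. Then some $\hat F\in C^1(B,\mathbb R^m)$ with $\|\hat F-F\|_1\le\Gamma\delta$ has no zero $x$ with $\mathbb B(x,2\rho)\subseteq K$.*

*Proof* For $m=1$ the set $R$ is empty, and $\hat F=F$ suffices.

Let $m=2$. On $R_\rho$ we have $|DF|\le2\delta$ and $|F|\le3\delta\rho$. Choose a smooth $\chi$ with values in $[0,1]$ and $|D\chi|\le2/\rho$ that vanishes on $R$ and equals $1$ outside $R_\rho$. Choose a smooth $\hat G$ with $\hat G^\top G>0$ on $K$. Then $\hat F=\chi F+\tau\hat G$ satisfies $\hat F^\top G>0$ on $K$, and $\|\hat F-F\|_1\le9\delta$ for small $\tau>0$.

Now let $m=n\ge3$. We subtract a small regular value of $F$ from $F$ and $G$ and double $\delta$. Thus we may assume that $F$ has finitely many zeros. Let $N$ be a maximal subset of $R$ with mutual distances at least $\rho/4$. Join two points of $N$ by an edge if their distance is at most $\rho$. All zeros in $K$ lie in $R$, and we assign each of them to a vertex at distance less than $\rho/4$.

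Consider a connected component of this graph. If it has a vertex $a$ with $\mathbb B(a,\rho)\not\subseteq K$, we declare one such vertex its root. Otherwise, let $R'$ be the set of points of $R$ at distance less than $\rho/4$ from its vertices. The sets of this form belonging to different components are disjoint and cover $R$. Hence $R'$ is open in $\mathbb R^n$ and $\partial R'\subseteq K\setminus R$. It follows that $\deg(F,R',0)=\deg(G,R',0)=0$, so the indices assigned to this component sum to zero.

Working inward from the leaves of spanning trees, we can therefore choose moves of type (ii) along the edges so that the indices assigned to each vertex other than a root sum to zero. The new zeros are assigned to the two ends of their edge. Afterwards we delete the zeros at every vertex other than a root by a move of type (i). Each remaining zero $x\in K$ is within $\rho/4$ of a root, so $\mathbb B(x,2\rho)\not\subseteq K$.

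It remains to bound the cost. Since $N$ is $\rho/4$-separated, the ball $W$ of any move meets the balls of a number of other moves that is bounded in terms of $n$. So the moves of each type split into a bounded number of classes with pairwise disjoint balls. We execute one class at a time. After each class, the hypotheses of Lemma 4.3 hold at the vertices with $(1+2c)\delta$ in place of $\delta$. The total change is therefore at most $\Gamma(n)\delta$. □

### 4.3 Convergence to the stable value

**Theorem 4.5** *Let $m\le2$ or $m=n$. For every problem satisfying Assumption 1.1 and every description of it, the output of Algorithm 1 converges to $\bar v$. In particular, Algorithm 1 converges on every well-posed problem.*

*Proof* By Propositions 2.2 and 4.2 we have $u_k\ge\bar v$. Let $t>\bar v$ be rational. By Lemma 2.3 there are a compact set $K^0\subseteq U_t$ and some $\eta>0$ such that every $F$ with $\|F-h\|_1\le\eta$ has a zero in $K^0$. We choose, in this order:

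- a finite union $K\subseteq U_t$ of rational boxes with $K^0\subseteq\operatorname{int}K$;
- a rational $\delta>0$ with $(51+101\Gamma)\delta\le\eta$;
- a rational $\rho\in(0,1]$ with $(K^0)_{2\rho}\subseteq K$, $K_{10\rho}\subseteq U_t$ and $|Dh(x)-Dh(y)|\le\delta/20$ for $|x-y|\le10\rho$;
- a smooth $A$ with $\|Dh-A\|_0\le\delta/2$;
- a positive rational $\varepsilon\le\min\{\delta\rho/4,\ \varepsilon_0(A,\delta,\delta\rho)\}$.

For large $k$ the tuple $(K,\rho,\delta,\varepsilon,t)$ is processed and passes Phases 1 and 2, and $p=h^k$ satisfies $\|Dp-A\|_0\le\delta$.

Suppose that the sign test fails. Then some $G_\nu$ extends to $K$. Lemma 3.3 with $\lambda=\nu$ yields a map $F$ with $\|F-p\|_0\le\delta\rho$ and $\|DF-Dp\|_0\le50\delta$ whose restriction to $Y$ is homotopic to $G_\nu$. This restriction therefore extends to $K$ as well.

On $R=K\setminus Y$ we have $|p|<2\varepsilon$ and $\sigma_{m-1}(Dp)<10\delta$. So the hypotheses of Lemma 4.4 hold with $101\delta$ in place of $\delta$. We obtain a map $\hat F$ without zeros in $K^0$ and with

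$$\|\hat F-h\|_1\le2^{-k}+50\delta+101\Gamma\delta\le\eta.$$

This contradicts the choice of $\eta$. Hence the test succeeds, and $u_k\le t$. □

In these dimensions, a branch-and-bound method that combines Algorithm 1 with convergent lower bounds thus terminates on every feasible well-posed problem, for every positive tolerance.

## 5 Nonexistence of convergent procedures in the remaining dimensions

Throughout this section let $n>m\ge3$. We encode a Diophantine system in three equations in four variables. Each unknown is the winding number with which a perturbation resolves a degenerate zero set of rank one. Each equation is the obstruction to removing the zeros from a ball on which the constraints vanish identically.

### 5.1 Bilinear systems and winding numbers

A *bilinear system* has unknowns $\alpha_1,\dots,\alpha_N$ (rows) and $\beta_1,\dots,\beta_N$ (columns). Some unknowns are *fixed* to the value $1$, and the others are *free*. Integer vectors $(\alpha,\beta)$ that respect the fixed values are called *admissible*. The equations are

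$$\sum_{(i,j)\in E_s}\alpha_i\beta_j=0,\qquad s=1,\dots,M, \tag{4}$$

with pairwise disjoint nonempty sets $E_s$.

**Lemma 5.1** *It is undecidable whether a bilinear system has an admissible solution.*

*Proof* Solvability of polynomial equations in integers is undecidable [16]. With auxiliary unknowns, such an equation becomes a system of conditions of three kinds: $\alpha_i=1$, a sum of distinct unknowns equals zero, or $\alpha_i\alpha_{i'}=\alpha_{i''}$. For the first kind we fix the row. We multiply each condition of the second kind by a new fixed column. Each condition of the third kind is replaced by

$$\alpha_{i'}\beta_{j'}+\alpha_{i_0}\beta_j=0,\qquad\alpha_i\beta_j+\alpha_{i''}\beta_{j''}=0,$$

where $\beta_j$ is new and free, and $\alpha_{i_0},\beta_{j'},\beta_{j''}$ are new and fixed. No pair of indices is used twice. □

Let $V=[-1,1]^2$, $V'=[-\frac12,\frac12]^2$ and $\Sigma=[-\frac14,\frac14]\times\{0\}$. We fix smooth functions $a,b,\varphi$ on $\mathbb R^2$ and $\vartheta$ on $\mathbb R$ such that

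- $a\ge0$ vanishes exactly on $\Sigma$ and equals $1$ outside $V$;
- $b\ge0$ is positive on $\Sigma$ and vanishes outside $V'$;
- $\varphi(z)=z_2$ on $V'$, and $\varphi=0$ outside $V$;
- $\vartheta=0$ on $(-\infty,-\frac14]$, $\vartheta=1$ on $[\frac14,\infty)$, and $\vartheta'>0$ in between.

These functions and the cutoffs used below can be built from $e^{-1/s}$, so that they are computable together with all derivatives. For $\alpha\in\mathbb Z$ we define maps $\mathbb R^2\to\mathbb R^3$ by

$$\Phi=(a,0,\varphi),\qquad\Phi_\alpha=\Phi+b\cdot\big(\cos(2\pi\alpha\vartheta(z_1)),\,\sin(2\pi\alpha\vartheta(z_1)),\,0\big).$$

Off the interior of $V'$, the two maps coincide and have a positive first component. Outside $V$ they equal $e_1$. Moreover,

$$c\,\Phi+\Phi_\alpha\ \text{ is zero-free for all }c\ge0. \tag{5}$$

Indeed, a zero would lie in $V'$ and satisfy $z_2=0$. On $\Sigma$ the map has norm $b>0$, and on the rest of this line its first component is positive.

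The map $\Phi_\alpha$ meets the ray $\Lambda=\{-se_1\mid s\ge0\}$ transversally at $|\alpha|$ points, all with the same orientation, which is reversed with the sign of $\alpha$. So its restriction to $V$ represents $\alpha\iota$ for a fixed generator $\iota$ of $\pi_2(\mathbb R^3\setminus\{0\})$.

The next lemma is the point at which closeness of derivatives is used. It says that a family of zero-free perturbations of $\Phi$ carries no information besides one integer.

**Lemma 5.2** *Let $\Omega\subseteq\mathbb R^2$ be compact and connected. Let $F:\Omega\times V'\to\mathbb R^3$ be zero-free and sufficiently $C^1$-close to $(y,z)\mapsto\Phi(z)$. Then, for some integer $\alpha$, $F$ is homotopic to $(y,z)\mapsto\Phi_\alpha(z)$ through maps that avoid $\Lambda$ on $\Omega\times\partial V'$.*

*Proof* The component $F_3$ is strictly increasing in $z_2$ and changes sign. So it vanishes exactly on a continuous graph $z_2=\xi(y,z_1)$ with $|\xi|<1/2$. Let $\omega(y,z_1)\in\mathbb C\setminus\{0\}$ be the value of $F_1+iF_2$ on this graph. We deform $F$ linearly to $(\omega,z_2-\xi)$ and then to $(\omega,z_2)$. No zeros occur. Throughout, the third component is nonzero for $z_2=\pm\frac12$, and the first is positive for $z_1=\pm\frac12$.

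Continue the principal logarithm of $\omega$ from $z_1=-\frac12$ to $z_1=\frac12$. There it differs from the principal value by $2\pi i\alpha$ with an integer $\alpha$. This integer is independent of $y$, since $\Omega$ is connected.

The same deformation takes $\Phi_\alpha$ to a map $(\omega_\alpha,z_2)$ with the same integer. Linear interpolation between the logarithms of $\omega$ and $\omega_\alpha$ completes the homotopy. □

### 5.2 Construction of the problems

Given a bilinear system, we write points of $\mathbb R^4$ as $(y,z)\in\mathbb R^2\times\mathbb R^2$ and put $c_i=(10i,0)$. Row $i$ occupies the slab $z\in c_i+V$, and column $j$ occupies the slab $y\in c_j+V$. These two slabs cross in $X_{ij}(1)$, where $X_{ij}(r)=(c_j,c_i)+[-r,r]^4$. For admissible $(\alpha,\beta)$ let

$$H_{\alpha,\beta}(y,z)=e_1+\sum_i\big(\Phi_{\alpha_i}(z-c_i)-e_1\big)+\sum_j\big(\Phi_{\beta_j}(y-c_j)-e_1\big).$$

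Let $H$ be given by the same formula, with $\Phi$ for every free row or column and $\Phi_1$ for every fixed one. By (5), the map $cH+H_{\alpha,\beta}$ is zero-free outside the cubes $X_{ij}(1)$ for all $c\ge0$.

Next we connect the crossings that belong to the same equation. For $(i,j)\in E_s$ take the polygonal path

$$(10j,2,10i,2)\to(10j,2+s,10i,2)\to(10j,2+s,10i,2+s).$$

Join the endpoints by a tree of integer lattice edges in the plane $y_2=z_2=2+s$. This gives pairwise disjoint trees $T_s$. For $r\in\{\frac18,\frac14\}$ put

$$W_s(r)=\Big(T_s\cup\bigcup_{(i,j)\in E_s}X_{ij}(2)\Big)+[-r,r]^4.$$

As a regular neighborhood of a collapsible polyhedron, $W_s(r)$ is a four-dimensional ball [17, Chap. 3]. The balls belonging to different equations are disjoint, and the thickened trees do not meet any slab. Let $\chi:\mathbb R^4\to[0,1]$ be smooth, equal to $0$ on all $W_s(\frac18)$ and to $1$ outside the sets $W_s(\frac14)$.

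Choose an integer $L$ such that $(-L,L)^4$ contains all $W_s(\frac14)$ and all $X_{ij}(\frac94)$. Call a pair $(i,j)$ *unused* if it belongs to no $E_s$, and put

$$K^0=[-L,L]^4\setminus\bigcup_{\text{unused}}\operatorname{int}X_{ij}(\tfrac94),\qquad K^1=[-L-1,L+1]^4\setminus\bigcup_{\text{unused}}\operatorname{int}X_{ij}(2).$$

Finally, we add variables $w\in\mathbb R^{m-3}$ and $w'\in\mathbb R^{n-m-1}$, and we set

$$B=[-L-2,L+2]^n,\qquad\hat K^0=K^0\times[-L,L]^{n-4},\qquad\hat K^1=K^1\times[-L-1,L+1]^{n-4}.$$

Let $h:B\to\mathbb R^m$ be smooth, with $h=(\chi H,w)$ on $[-L-1,L+1]^n$ and $h=e_1$ near $\partial B$. Let $f\ge0$ be smooth, with $f=0$ on $\hat K^0$ and $f=1$ outside $\hat K^1$. Both can be computed from the bilinear system, with all derivatives. There are no inequality constraints.

**Lemma 5.3** *(a) If (4) has an admissible solution, there is a smooth map $\Psi$ such that $h+\tau\Psi$ has no zero in $\hat K^1$ for any $\tau>0$.*

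*(b) If (4) has no admissible solution, then $h$ is stable on $\hat K^0$.*

*Proof* We first compute the class of $H_{\alpha,\beta}$ on $\partial W_s(r)$ in $\pi_3(\mathbb R^3\setminus\{0\})$. The map is zero-free on $W_s(r)$ outside the interiors of the cubes $X_{ij}(\frac32)$ with $(i,j)\in E_s$. So the class is the sum of the classes on the boundaries of these cubes.

Each cube is a product of two squares. Where $y$ lies on the boundary of its square, the map equals $\Phi_{\alpha_i}(z-c_i)$. Where $z$ does, it equals $\Phi_{\beta_j}(y-c_j)$. By definition, this is the Whitehead product of $\beta_j\iota$ and $\alpha_i\iota$. That product is bilinear, and $[\iota,\iota]$ is twice a generator of $\pi_3(S^2)\cong\mathbb Z$ [19]. Consequently,

$$H_{\alpha,\beta}\text{ is null-homotopic on }\partial W_s(r)\iff\sum_{(i,j)\in E_s}\alpha_i\beta_j=0. \tag{6}$$

(a) Let $(\alpha,\beta)$ be a solution. By (6), we can modify $H_{\alpha,\beta}$ inside the balls $W_s(\frac18)$ to a smooth map $\Psi'$ that is zero-free on them. Then $\chi H+\tau\Psi'$ is zero-free on these balls because $\chi=0$ there. On the rest of $K^1$ it is zero-free by (5). We take $\Psi=(\Psi',0)$.

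(b) Suppose that a map sufficiently $C^1$-close to $h$ has no zero in $\hat K^0$. Set $w'=0$ and solve its last $m-3$ equations for $w$. By the contraction principle and the implicit function theorem, the solution is a $C^1$-small function of $(y,z)\in[-L,L]^4$. Substituting it into the first three components gives a map $F$ that is $C^1$-close to $\chi H$ and zero-free on $K^0$.

Let $Z=K^0\setminus\bigcup_s\operatorname{int}W_s(\frac14)$. On $Z$ we have $\chi=1$. This set meets the slab of row $i$ in $\Omega\times(c_i+V)$, where

$$\Omega=[-L,L]^2\setminus\bigcup_j\big(c_j+(-\tfrac94,\tfrac94)^2\big)$$

is connected. For a free row, Lemma 5.2 provides an integer $\alpha_i$ and a homotopy on $\Omega\times(c_i+V')$. For a fixed row we take $\alpha_i=1$ and the linear homotopy. The columns are treated in the same way.

On the closure of the remaining part of $Z$, both $F$ and $H_{\alpha,\beta}$ have a positive first component. On the common boundary the homotopies avoid $\Lambda$. Since $\mathbb R^3\setminus\Lambda$ is contractible, they extend to a homotopy from $F$ to $H_{\alpha,\beta}$ on all of $Z$.

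Now $\partial W_s(\frac14)\subseteq Z$, and $F$ is zero-free on the ball $W_s(\frac14)\subseteq K^0$. By (6), $(\alpha,\beta)$ solves (4), a contradiction. □

### 5.3 The classification

The negative result holds even if much more than a description is available. We call smooth data *presented* if we are given the text of a program that, for all $r$ and $k$, computes rational polynomials within $2^{-k}$ of the data in the $C^r$ norm.

**Theorem 5.4** *Let $n>m\ge3$. Consider problems with presented smooth data that satisfy Assumption 1.1 and have no inequality constraints. No algorithm outputs valid upper bounds for all these problems and converges to $v^*$ on all well-posed ones.*

*Proof* Given a bilinear system, construct $B$, $f$ and $h$ as above, and enumerate the admissible vectors. If none of them is a solution, let $\tilde h=h$.

If the $\ell$-th vector is the first solution, search for a rational polynomial map $\pi$ of $C^\ell$ norm below $2^{-\ell}$ such that $h+\pi$ has no zero in $\hat K^1\cup\partial B$. Such a map exists by Lemma 5.3(a) and polynomial approximation. Both requirements can be confirmed in finite time when they hold, so the search ends. In this case let $\tilde h=h+\pi$.

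To approximate $\tilde h$ within $2^{-k}$ in the $C^r$ norm, only the first $\max\{r,k\}+1$ vectors need to be examined. Hence a presentation of $(f,\tilde h)$ can be computed from the bilinear system.

If the system is unsolvable, Lemma 5.3(b) gives $v^*=\bar v=0$. An algorithm as in the assertion then eventually outputs a bound below $1$. If the system is solvable, then $v^*\ge1$, and it never does so. Running the algorithm in parallel with the search for a solution would decide solvability, contrary to Lemma 5.1. □

**Theorem 5.5** *For $1\le m\le n$ and the class of problems (1) satisfying Assumption 1.1, the following statements are equivalent.*

*(a) There is a valid upper bounding procedure whose output converges to $\bar v$ for every problem and every description.*

*(b) There is a valid upper bounding procedure that converges on every well-posed problem.*

*(c) We have $m\le2$ or $m=n$.*

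*Proof* Clearly (a) implies (b). A presentation generates a description, so (b) implies (c) by Theorem 5.4. Finally, (c) implies (a) by Proposition 4.2 and Theorem 4.5. □

## 6 Final remarks

SCQ describes, in every dimension, the smallest upper bound that approximate first-order information can justify. One algorithm can reach this bound on all problems exactly if $m\le2$ or $m=n$. For underdetermined systems with at least three equations, every convergence theorem for a valid procedure must therefore assume more than well-posedness, as is done with LICQ in [9].

Algorithm 1 remains valid in those dimensions, and it still detects regular zeros. If $Dh$ is surjective at a zero in $U_t$, then for a small box $K$ around that zero, small $\delta$ and large $k$ there is no sign field at all. However, the algorithm serves to establish existence. We give no bound on its running time, and an implementation by interval arithmetic on the boxes of a branch-and-bound tree is not addressed here.

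Theorem 5.4 concerns general computable smooth functions. It does not apply to polynomial problems with exactly known rational coefficients, which can be solved by quantifier elimination.

Finally, derivatives of order $r\ge2$ lead to a stable value defined by $C^r$ perturbations. Every problem that is well-posed in our sense is also well-posed for these perturbations. Hence Theorem 5.4 excludes a procedure that converges on all $C^r$-well-posed problems whenever $n>m\ge3$. Whether such a procedure exists for $m=2$ or for square systems with $n\ge2$ is left open.
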